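\documentclass[12pt]{amsart}
\usepackage[letterpaper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Exact conditions for stability in a Cournot model]{Exact conditions for delay-independent stability in Cournot oligopoly models with tax evasion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the gradient dynamics of $n$ heterogeneous Cournot firms which evade taxes and observe their rivals with delay. For an interior equilibrium satisfying the strict second order conditions, we give an explicit necessary and sufficient condition for local exponential stability under all adjustment speeds and all constant delays. A second exact condition covers bounded variable delays. Both involve only two reply slopes per firm. Under capacity constraints and further assumptions on revenues, costs and fines, we also obtain a criterion for global convergence. The first result removes every symmetry hypothesis from a theorem of Villafuerte-Segura, Alvarado-Santos and Itz\'a-Ortiz, and corrects a stability interval later proposed for hyperbolic demand.
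\end{abstract}

\maketitle

\section*{Introduction}

In the Cournot model with tax evasion of Goerke and Runkel \cite{GR}, each firm chooses an output and a declared revenue. A dynamic duopoly version, in which one firm sees its rival with a delay, was studied in \cite{BNO}. Villafuerte-Segura, Alvarado-Santos and Itz\'a-Ortiz \cite[Theorem~2.6]{VAI} proved that its equilibrium is asymptotically stable for every delay, provided that two inequalities on the profit functions hold and the firms are symmetric. Symmetry here means equal first and second derivatives of the costs at the equilibrium, equal audit probabilities and equal adjustment speeds. The same authors treated unequal firms in \cite{IVA}. For general functions they give a test on the real roots of a polynomial of degree twelve. For inverse demand $1/X$, linear costs and quadratic fines they assert, partly on numerical evidence, that stability without delay persists for all delays when the ratio of marginal costs lies in $[3-2\sqrt2,3+2\sqrt2]$. These are the closest results known to us.

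The purpose of this paper is to decide exactly when delays are harmless, for any number of firms and without symmetry. Consider an interior equilibrium satisfying the strict second order conditions. Let $\alpha_i$ be the slope of the best reply of firm $i$ to the output of its rivals, and let $\beta_i$ be the same slope when its declared revenue is frozen. We prove that the equilibrium is locally exponentially stable for all speeds and all constant delays if and only if it is nondegenerate and
\[
\sum_{i=1}^n\frac{\gamma_i}{1+\gamma_i}\le1,\qquad \gamma_i=\max\{|\alpha_i|,|\beta_i|\}.
\]
For two firms this reads $\alpha_1\alpha_2\ne1$ and $\gamma_1\gamma_2\le1$, while the two inequalities of \cite{VAI} amount to $|\alpha_i|<1$ and $|\beta_i|\le1$. For bounded variable delays, the exact condition is obtained on replacing $\gamma_i$ by $|\beta_i|+|\alpha_i-\beta_i|$. With capacity constraints, sign conditions on the whole range of outputs and a bound on the marginal fine, we then prove a criterion for the convergence of all solutions. We also show that the assertion of \cite{IVA} fails in general. The cost ratios which are safe for all fines and speeds form the interval $[1/3,3]$.

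Several of our tools have well-known antecedents. Diagonal dominance as the condition for harmless delays between scalar units appears in \cite{LA,HS}. Frequency tests for delay independence are developed in \cite{CL,YWPT}, and Proposition~\ref{fixed} is a test of that kind. Norms of impulse responses govern robustness to time-varying perturbations in \cite{KP}. Global results for Cournot games without evasion follow from small-gain arguments \cite{KJA}, and bounding adaptive play by iterated replies is an idea of \cite{MR}. In the present model, a firm has two variables and its output can overshoot its best reply. We measure the overshoot exactly by factoring the response of a single firm, and we control it globally through a combination of output and declaration which always moves toward the best reply.

Section~1 presents the model and the response of a single firm. Section~2 contains the main theorem, on constant delays. Section~3 deals with variable delays and global convergence. Examples are given in Section~4 and conclusions in Section~5.

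\section{The model}

In this section we describe the model and collect the facts needed later. There are $n\ge2$ firms. Firm $i$ produces $x_i$, declares the revenue $z_i$, and is audited with probability $q_i\in(0,1)$. The tax rate is $\sigma\in(0,1)$. The inverse demand $p$, the costs $C_i$ and the fines $F_i$ are of class $C^2$, with $p>0$, $p'<0$ and $C_i'>0$. A firm which produces $x$ while its rivals produce a total $y$ has revenue $R(x,y)=xp(x+y)$ and expected profit
\[
P_i(x,z,y)=(1-q_i\sigma)R(x,y)-C_i(x)-(1-q_i)\sigma z-q_iF_i\bigl(R(x,y)-z\bigr).
\]
Put $u_i(e)=1-q_i\sigma-q_iF_i'(e)$. With speeds $k_i,l_i>0$ and delays $\tau_{ij}\ge0$, the gradient dynamics are
\begin{equation}\label{model}
\begin{aligned}
\dot x_i&=k_i\frac{\partial P_i}{\partial x}=k_i\Bigl(u_i\bigl(R(x_i,y_i)-z_i\bigr)R_x(x_i,y_i)-C_i'(x_i)\Bigr),\\
\dot z_i&=l_i\frac{\partial P_i}{\partial z}=l_i\Bigl(1-\sigma-u_i\bigl(R(x_i,y_i)-z_i\bigr)\Bigr),\\
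y_i(t)&=\sum_{j\ne i}x_j\bigl(t-\tau_{ij}(t)\bigr).
\end{aligned}
\end{equation}
The model of \cite{VAI,IVA} is the case $n=2$, $F_1=F_2$, $\tau_{12}=0$ and $\tau_{21}=\tau$ constant.

At an equilibrium $(x^*,z^*)$, with evaded amounts $e_i^*=R(x_i^*,y_i^*)-z_i^*$, we have
\[
u_i(e_i^*)=1-\sigma,\qquad (1-\sigma)R_x(x_i^*,y_i^*)=C_i'(x_i^*).
\]
In particular, the equations for the outputs do not involve the fines. \emph{Throughout the paper we fix an equilibrium with all $x_i^*>0$ which satisfies the strict second order conditions}
\begin{equation}\label{soc}
h_i:=q_iF_i''(e_i^*)>0,\qquad a_i:=C_i''(x_i^*)-(1-\sigma)R_{xx}(x_i^*,y_i^*)>0.
\end{equation}
Evaluating at $(x_i^*,y_i^*)$, put $m_i=R_x>0$, $r_i=-R_y>0$ and
\[
\alpha_i=\frac{(1-\sigma)R_{xy}}{a_i},\qquad \rho_i=\frac{r_i}{m_i},\qquad w_i=\frac{h_im_i^2}{a_i+h_im_i^2}\in(0,1),
\]
\begin{equation}\label{beta}
\beta_i=(1-w_i)\alpha_i+w_i\rho_i .
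\end{equation}
Omitting the index $i$, the second derivatives of the profit at the equilibrium are
\begin{equation}\label{hess}
\begin{gathered}
P_{xx}=-(a+hm^2),\qquad P_{xz}=hm,\qquad P_{zz}=-h,\\
P_{xy}=\alpha a+hmr=\beta(a+hm^2),\qquad P_{zy}=-hr.
\end{gathered}
\end{equation}
Thus $\alpha_i$ is the derivative of the optimal output with respect to $y$ when the declaration is also optimized, and $\beta_i$ is that derivative when the declaration is fixed. We call them the \emph{long-run} and \emph{short-run slopes}, and we set
\[
\gamma_i=\max\{|\alpha_i|,|\beta_i|\},\qquad \Gamma_i=|\beta_i|+|\alpha_i-\beta_i|.
\]
By \eqref{beta} the two slopes cannot both vanish, so $0<\gamma_i\le\Gamma_i$.

\begin{remark}\label{old}\rm
The standing inequalities of \cite{VAI} are
\[
P_{xx}P_{zz}-P_{xz}^2>|P_{xy}P_{zz}-P_{xz}P_{zy}|,\qquad -P_{xx}\ge|P_{xy}|.
\]
By \eqref{hess} they read $ah>|\alpha ah|$ and $a+hm^2\ge|\alpha a+hmr|$. Hence they are equivalent to \eqref{soc} together with $|\alpha_i|<1$ and $|\beta_i|\le1$.
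\end{remark}

Let $\xi_i,\zeta_i,\eta_i$ be the deviations of $x_i,z_i,y_i$ from equilibrium. Put $A_i=k_i(a_i+h_im_i^2)$ and $D_i=l_ih_i$; as the speeds vary, these take all positive values. The linearization of \eqref{model} is
\begin{equation}\label{lin}
\dot\xi_i=-A_i\xi_i+k_ih_im_i\zeta_i+\beta_iA_i\eta_i,\qquad
\dot\zeta_i=D_i(m_i\xi_i-\zeta_i-r_i\eta_i).
\end{equation}
Regard $\eta_i$ as an input. Since $k_ih_im_i^2=w_iA_i$, the characteristic polynomial of this planar system and its transfer function from $\eta_i$ to $\xi_i$ are
\begin{equation}\label{G}
\begin{aligned}
d_i(\lambda)&=(\lambda+A_i)(\lambda+D_i)-w_iA_iD_i,\\
G_i(\lambda)&=\frac{\beta_iA_i\lambda+\alpha_i(1-w_i)A_iD_i}{d_i(\lambda)}.
\end{aligned}
\end{equation}
As $d_i(0)>0>d_i(-A_i)$, the roots of $d_i$ are negative and distinct. Let $\kappa_i$ be the function on $[0,\infty)$ with Laplace transform $G_i$. If $\eta_i$ is bounded near $-\infty$, then \eqref{lin} has exactly one solution bounded near $-\infty$, and it satisfies
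\begin{equation}\label{conv}
\xi_i(t)=\int_0^\infty\kappa_i(s)\eta_i(t-s)\,ds.
\end{equation}
Note that $\int_0^\infty\kappa_i=G_i(0)=\alpha_i$. We write $N_i=\int_0^\infty|\kappa_i|$.

\begin{lemma}\label{firm}
For each firm, with the index omitted, the following hold.
\begin{enumerate}
\item[(a)] $G$ has no nonreal zeros, and $\kappa$ vanishes at most once.
\item[(b)] $|G(\ii\omega)|<\gamma$ for all real $\omega\ne0$, and $0<N\le\Gamma$.
\item[(c)] The supremum of $|G(\ii)|$ over all speeds is $\gamma$, and that of $N$ is $\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
The numerator of $G$ is a nonzero real polynomial of degree at most one, and $\kappa$ is a nontrivial combination of two real exponentials. This gives (a) and $N>0$.

Write the roots of $d$ as $-\nu_1,-\nu_2$, so that $0<\nu_1<A<\nu_2<A+D$ and $\nu_1\nu_2=(1-w)AD$. With $\theta=A/\nu_2\in(0,1)$,
\begin{equation}\label{factor}
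G(\lambda)=\frac{\nu_2}{\lambda+\nu_2}\cdot\frac{\theta\beta\lambda+\alpha\nu_1}{\lambda+\nu_1}
=\frac{\nu_2}{\lambda+\nu_2}\Bigl(\theta\beta+(\alpha-\theta\beta)\frac{\nu_1}{\lambda+\nu_1}\Bigr).
\end{equation}
The first form gives, for $\omega\neq0$,
\[
|G(\ii\omega)|^2=\frac{\nu_2^2}{\omega^2+\nu_2^2}\cdot\frac{\theta^2\beta^2\omega^2+\alpha^2\nu_1^2}{\omega^2+\nu_1^2}<\gamma^2 .
\]
The second gives $\kappa=\theta\beta E_2+(\alpha-\theta\beta)E_1*E_2$, where $E_j(t)=\nu_je^{-\nu_jt}$. Both $E_2$ and the convolution $E_1*E_2$ are probability densities, so $N\le\theta|\beta|+|\alpha-\theta\beta|\le\Gamma$. This proves (b).

If $A=D\to\infty$, then $G(\ii)\to\alpha$ by \eqref{G}. If $A=1/D\to\infty$, then $\nu_1\to0$, $\nu_2\to\infty$ and $\theta\to1$, so $G(\ii)\to\beta$ by \eqref{factor}. In the latter limit $\int_0^1E_2\to1$ and $\int_0^1E_1*E_2\le\nu_1\to0$. Therefore $\int_0^1\kappa\to\beta$ and $\int_1^\infty\kappa\to\alpha-\beta$, whence $\liminf N\ge\Gamma$. Together with (b), this proves (c).
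\end{proof}

The interaction between the firms will be expressed through the function
\[
\Phi(c)=\sum_{i=1}^n\frac{c_i}{1+c_i},\qquad c\in[0,\infty)^n,
\]
which is strictly increasing in each variable. For $n=2$, the numbers $\Phi(c)-1$ and $c_1c_2-1$ have the same sign. In the argument of $\Phi$, absolute values are taken componentwise.

\begin{lemma}\label{phi}
Let $c\in[0,\infty)^n$.
\begin{enumerate}
\item[(a)] Suppose that a nonzero $v\in[0,\infty)^n$ satisfies $v_i\le c_i\sum_{j\ne i}v_j$ for all $i$. Then $\Phi(c)\ge1$. If $\Phi(c)=1$, these inequalities are equalities and $v_i>0$ whenever $c_i>0$.
\item[(b)] If $\Phi(c)=1$, then $V_i=1/(1+c_i)$ satisfies $V_i=\sum_{j\ne i}c_jV_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
The inequalities in (a) are equivalent to $v_i\le\frac{c_i}{1+c_i}\sum_jv_j$, and it suffices to add them. In (b), the sum equals $1-c_i/(1+c_i)$.
\end{proof}

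\begin{definition}
The equilibrium is \emph{nondegenerate} if the system $v_i=\alpha_i\sum_{j\ne i}v_j$, $1\le i\le n$, has only the zero solution. For given bounded delays, it is \emph{exponentially stable} if there are $K,c>0$ such that every solution whose initial history is at a sufficiently small uniform distance $\delta$ from it is at distance at most $K\delta e^{-ct}$ at each time $t\ge0$.
\end{definition}

For $n=2$, nondegeneracy means $\alpha_1\alpha_2\ne1$. By Lemma~\ref{phi}, it holds whenever $\Phi(|\alpha|)<1$. The word \emph{unstable} will always be used in the sense of Lyapunov.

\section{Arbitrary marginal production costs}

In this section the delays are constant, and no relation between the firms is assumed. The quasipolynomial of the linearization is
\[
Q(\lambda)=\det\bigl(I-\mathcal K(\lambda)\bigr)\prod_{i=1}^nd_i(\lambda),
\]
where $\mathcal K_{ii}=0$ and $\mathcal K_{ij}(\lambda)=G_i(\lambda)e^{-\lambda\tau_{ij}}$ for $j\ne i$. By the principle of linearized stability \cite[Chapter~VII]{DGVW}, the equilibrium is exponentially stable if all roots of $Q$ have negative real part, and unstable if some root has positive real part. A root with zero real part excludes exponential stability, since the exponential estimate passes to the linearization on differentiating with respect to the initial history.

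We first keep the speeds fixed.

\begin{proposition}\label{fixed}
For given speeds, the equilibrium is exponentially stable for all constant delays if and only if it is nondegenerate and
\begin{equation}\label{sweep}
\Phi\bigl(|G(\ii\omega)|\bigr)<1\qquad\text{for all }\omega>0 .
\end{equation}
If $\Phi(|G(\ii\omega)|)>1$ for some $\omega>0$, it is unstable for some constant delays. For $n=2$, both statements remain true when $\tau_{12}=0$ is imposed.
\end{proposition}

\begin{proof}
Assume nondegeneracy and \eqref{sweep}. For $0\le s\le1$ put $f_s(\lambda)=\det(I-s\mathcal K(\lambda))$. These functions are holomorphic near the closed right half-plane, and tend to $1$ at infinity there, uniformly in $s$. If $f_s(\ii\omega)=0$, then Lemma~\ref{phi}(a), applied to the moduli of a null vector, gives $\Phi(s|G(\ii\omega)|)\ge1$. For $\omega\ne0$ this contradicts \eqref{sweep}. It is also impossible for $\omega=0$ and $s<1$, because $\Phi(|G(0)|)\le1$ by continuity. Finally, $f_1(0)\ne0$ by nondegeneracy. So no $f_s$ vanishes on the imaginary axis. By the argument principle, $f_1$ has as many zeros in the right half-plane as $f_0=1$, that is, none.

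Conversely, degeneracy gives $Q(0)=0$. Suppose that $\Phi(|G(\ii\omega)|)\ge1$ for some $\omega>0$. The zeros and poles of $G_i$ are real, so $G_i(\varepsilon+\ii\omega)$ has a bounded continuous argument $\varphi_i(\varepsilon)$ for $\varepsilon\ge0$. Adding a multiple of $2\pi$, we may take $\varphi_i\ge0$. With the delays $\tau_{ij}=\varphi_i(\varepsilon)/\omega$, the off-diagonal entries in row $i$ of $\mathcal K(\varepsilon+\ii\omega)$ all equal
\[
c_i(\varepsilon)=|G_i(\varepsilon+\ii\omega)|\,e^{-\varepsilon\varphi_i(\varepsilon)/\omega}>0 .
\]
Since $c(\varepsilon)\to0$ as $\varepsilon\to\infty$, there is $\varepsilon\ge0$ with $\Phi(c(\varepsilon))=1$, and $\varepsilon>0$ if $\Phi(c(0))>1$. By Lemma~\ref{phi}(b), $\mathcal K(\varepsilon+\ii\omega)$ fixes the vector $(c_iV_i)_i$. Hence $Q(\varepsilon+\ii\omega)=0$.

For $n=2$, the function $Q$ depends on the delays only through $\tau_{12}+\tau_{21}$, which gives the last assertion.
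\end{proof}

We can now eliminate both the frequency and the speeds. This is our main result.

\begin{theorem}\label{main}
An equilibrium of \eqref{model} with positive outputs which satisfies \eqref{soc} is exponentially stable for all speeds and all constant delays if and only if it is nondegenerate and
\[
\Phi(\gamma)=\sum_{i=1}^n\frac{\gamma_i}{1+\gamma_i}\le1 .
\]
If $\Phi(\gamma)>1$, it is unstable for some speeds and constant delays. For $n=2$, with or without the restriction $\tau_{12}=0$, the condition is $\alpha_1\alpha_2\ne1$ and $\gamma_1\gamma_2\le1$.
\end{theorem}

\begin{proof}
If $\Phi(\gamma)\le1$, Lemma~\ref{firm}(b) gives \eqref{sweep} for all speeds. If $\Phi(\gamma)>1$, Lemma~\ref{firm}(c) lets us choose the speeds of each firm so that $\Phi(|G(\ii)|)>1$. Now apply Proposition~\ref{fixed}.
\end{proof}

\begin{remark}\rm
By Remark~\ref{old}, Theorem~2.6 of \cite{VAI} therefore holds with all of its symmetry hypotheses deleted. For symmetric firms, its two inequalities are also necessary for exponential stability at all speeds and delays. For unequal firms they are not, since one firm may violate them if the other responds weakly enough.
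\end{remark}

The fines can be eliminated as well. Let $X^*=\sum_ix_i^*$, and let $\ell_i=-x_i^*p'(X^*)/p(X^*)$ be the Lerner index of firm $i$, computed with the price net of tax.

\begin{corollary}\label{fines}
Fix $p$, the costs, $\sigma$, the $q_i$ and the equilibrium outputs, with all $a_i>0$. The equilibrium is exponentially stable for all fines satisfying \eqref{soc}, all speeds and all constant delays if and only if it is nondegenerate and
\[
\sum_{i=1}^n\max\Bigl\{\frac{|\alpha_i|}{1+|\alpha_i|},\,\ell_i\Bigr\}\le1 .
\]
\end{corollary}

\begin{proof}
The numbers $\alpha_i$ and $\rho_i$ do not depend on the fines, and $\rho_i/(1+\rho_i)=\ell_i$ because $m_i+r_i=p(X^*)$. By \eqref{beta}, $\gamma_i\le\max\{|\alpha_i|,\rho_i\}$. For $F_i(e)=se^2$ with $s\to\infty$ we have $w_i\to1$, so all these bounds are approached simultaneously. Apply Theorem~\ref{main}.
\end{proof}

\section{Variable delays and global convergence}

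From now on the delays are measurable functions of time. Solutions have continuous histories, are locally absolutely continuous for $t\ge0$, and satisfy the equations almost everywhere. Again we begin with fixed speeds.

\begin{proposition}\label{suff}
If the equilibrium is nondegenerate and $\Phi(N)\le1$, then it is exponentially stable for all bounded measurable delays.
\end{proposition}

\begin{proof}
Let $T>0$ bound the delays. Call $(\xi,\zeta)$ a \emph{past solution} if it is bounded on $(-\infty,0]$ and solves \eqref{lin} there with $\eta_i=\sum_{j\ne i}\eta_{ij}$, where the $\eta_{ij}$ are measurable and
\begin{equation}\label{incl}
\min_{[t-T,t]}\xi_j\le\eta_{ij}(t)\le\max_{[t-T,t]}\xi_j\qquad\text{for almost all }t.
\end{equation}
A uniformly bounded sequence of past solutions is equi-Lipschitz. Along a subsequence it converges locally uniformly, and the $\eta_{ij}$ converge weakly$^*$ in $L^\infty$. Both \eqref{lin} and \eqref{incl} pass to the limit, which is again a past solution.

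\emph{Step 1: every past solution is zero.} Let $v_i=\sup|\xi_i|$. If $v=0$, then $\eta=0$ and hence $\zeta=0$. Suppose $v\ne0$. By \eqref{conv}, $v_i\le N_i\sum_{j\ne i}v_j$. Lemma~\ref{phi}(a) shows that these are equalities and that all $v_i>0$. Passing to a limit of translates, we obtain a past solution with $|\xi_i|\le v_i$ for all $i$ and $|\xi_1(0)|=v_1$.

Call $t$ a \emph{peak} of firm $i$ if $|\xi_i(t)|=v_i$. At a peak the estimate of \eqref{conv} is an equality. Since $\kappa_i$ vanishes at most once, this forces
\begin{equation}\label{bang}
\eta_{ij}(t-s)=v_j\sgn\xi_i(t)\,\sgn\kappa_i(s)\qquad\text{for all $j\ne i$ and almost all $s>0$.}
\end{equation}
By \eqref{incl}, every firm $j\ne i$ then has arbitrarily early peaks. Taking $i=1$ and then $i=2$, we see that all firms do.

If $t<t'$ are peaks of firm $i$, then \eqref{bang} gives $\sgn\kappa_i(s)=\pm\sgn\kappa_i(s+t'-t)$ for almost all $s>0$, with one fixed sign. Since $\sgn\kappa_i$ is eventually constant and nonzero, that sign is $+$, and $\sgn\kappa_i$ is constant almost everywhere. By \eqref{bang} and \eqref{conv}, $\xi_i$ is then constant before a peak. So near $-\infty$ each $\xi_i$ equals a constant $\bar\xi_i=\pm v_i$. Now \eqref{conv} and \eqref{incl} give $\bar\xi_i=\alpha_i\sum_{j\ne i}\bar\xi_j$, contradicting nondegeneracy.

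\emph{Step 2: decay.} Let $U$ denote the deviation of a solution of \eqref{model} from the equilibrium. We claim that there are $\delta,T_1>0$ such that, for every solution and every $t\ge T_1$,
\begin{equation}\label{half}
|U(t)|\le\tfrac12\sup_{[t-T_1-T,\,t]}|U|\qquad\text{whenever this supremum is at most }\delta .
\end{equation}
Otherwise take counterexamples with $T_1\to\infty$ and $\delta\to0$. Translate $t$ to $0$ and divide each by its supremum. The right-hand sides of \eqref{model} are $C^1$, so the rescaled functions satisfy \eqref{lin} on $[-T_1,0]$ up to errors tending uniformly to zero, and they satisfy \eqref{incl}. The compactness argument above yields a past solution of norm at least $1/2$ at time $0$, contrary to Step~1.

For a small nonzero history $U_0$, Gronwall's inequality gives $|U|\le M:=K\|U_0\|$ on $[-T,T_1]$, with $K$ independent of $U_0$. Suppose $3M\le\delta$, and define $c>0$ by $e^{c(T_1+T)}=3/2$. The inequality $|U(t)|<2Me^{-c(t-T_1)}$ holds up to time $T_1$. At a first time of equality, \eqref{half} would give $|U(t)|\le\frac34|U(t)|$. Hence it holds for all $t$.
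\end{proof}

In the opposite case it is enough to record each output once per period and to publish it with a lag.

\begin{proposition}\label{nec}
If $\Phi(N)>1$, then the equilibrium is unstable for some bounded periodic delays.
\end{proposition}

\begin{proof}
Let $T$ be large. Let $t_j\in(0,T/2]$ be the point where $\kappa_j$ changes sign, or $t_j=T/2$ if there is none. Choose $\chi_j\in\{1,2\}$ so that $(-1)^{\chi_j}\kappa_j>0$ on $(0,t_j)$. The formula
\[
t-\tau_{ij}(t)=t_j+\bigl(\lfloor t/T\rfloor-\chi_j\bigr)T
\]
defines $T$-periodic delays with values in $[0,3T]$. For $\Lambda\ge1$ put
\[
\psi(t)=(-\Lambda)^{\lfloor t/T\rfloor},\qquad c_j(\Lambda)=(-\Lambda)^{-\chi_j}\int_0^\infty\kappa_j(s)\psi(t_j-s)\,ds .
\]
We have $\psi=1$ on $[0,T)$, $\psi=-1/\Lambda$ on $[-T,0)$, and $|\psi|\le1$ earlier. Therefore
\[
\Bigl|\Lambda^{\chi_j}c_j(\Lambda)-\int_0^{t_j}|\kappa_j|-\frac1\Lambda\int_{t_j}^{T/2}|\kappa_j|\Bigr|\le\int_{T/2}^\infty|\kappa_j| .
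\]
So we can fix $T$ so large that $c_j(\Lambda)>0$ for all $j$ and all $\Lambda\ge1$, and $\Phi(c(1))>1$. Since $c(\Lambda)$ is continuous and tends to $0$ at infinity, there is $\Lambda>1$ with $\Phi(c(\Lambda))=1$.

Take $V_i$ as in Lemma~\ref{phi}(b), and let $(\xi_i,\zeta_i)$ be the solution of \eqref{lin} with $\eta_i=V_i\psi$ which is bounded near $-\infty$. By uniqueness, a time shift by $T$ multiplies it by $-\Lambda$. Hence
\[
\sum_{j\ne i}\xi_j\bigl(t-\tau_{ij}(t)\bigr)=\sum_{j\ne i}c_jV_j\psi(t)=\eta_i(t),
\]
and we have a solution of the linearized delay system.

For the nonlinear system, consider the $4n$ numbers $x_j(0)$, $z_j(0)$, $x_j(t_j-T)$ and $x_j(t_j-2T)$. They can be prescribed freely by a piecewise linear history. They determine the corresponding numbers one period later through a $C^1$ map, because \eqref{model} is an ordinary differential equation with constant inputs on each period. The solution just constructed shows that the derivative of this map at the equilibrium has the eigenvalue $-\Lambda$. A fixed point of a $C^1$ map with an eigenvalue outside the closed unit disc is unstable.
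\end{proof}

\begin{theorem}\label{variable}
An equilibrium of \eqref{model} with positive outputs which satisfies \eqref{soc} is exponentially stable for all speeds and all bounded measurable delays if and only if it is nondegenerate and $\Phi(\Gamma)\le1$. If $\Phi(\Gamma)>1$, it is unstable for some speeds and periodic delays. For given speeds, the same statements hold with $N$ in place of $\Gamma$.
\end{theorem}

\begin{proof}
Nondegeneracy is necessary by Proposition~\ref{fixed}. The rest follows from Propositions~\ref{suff} and~\ref{nec} and Lemma~\ref{firm}(b),(c).
\end{proof}

We turn to solutions which start far from the equilibrium. Give firm $i$ a capacity $L_i>x_i^*$. Its output, including its history, lies in $[0,L_i]$, and $\dot x_i$ is set to zero at an endpoint whenever \eqref{model} points outward. The declaration is an unconstrained real variable. Delays are called \emph{admissible} if they are measurable and $t-\tau_{ij}(t)\to\infty$; they may be unbounded.

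Put $Y_i=\sum_{j\ne i}L_j$ and $\Omega_i=[0,L_i]\times[0,Y_i]$. We require the assumptions of Section~1 on $p$ and $C_i$ over the whole closed range of outputs, and also
\begin{equation}\label{glob}
\begin{gathered}
R_x>0\ \text{ and }\ R_{xy}\le0\ \text{ on }\Omega_i,\qquad C_i''\ge0\ \text{ on }[0,L_i],\\
F_i''>0\ \text{ on }\mathbb R,\qquad u_i\bigl(e_i^*+L_ip(L_i)\bigr)>0 .
\end{gathered}
\end{equation}
All but the last condition follow if the four inequalities of \cite[Corollary~1.4]{VAI} are imposed everywhere. The last says that, over the relevant range, the expected tax and fine on one more concealed unit are less than that unit.

Omit the index for the moment. We have $R_{xx}=R_{xy}+p'<0$, $R_y\le0$ and $0\le R\le Lp(L)$, and $u$ is strictly decreasing. Let $B(y)$ be the maximizer of $(1-\sigma)R(\cdot,y)-C$ on $[0,L]$, and put $Z(y)=R(B(y),y)-e^*$. These are the best output and the best declaration against $y$. Both are continuous and nonincreasing, and $Z\ge-e^*$.

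Fix $\varepsilon_0>0$ with $u_0:=u(e^*+Lp(L)+\varepsilon_0)>0$. For $z\ge-e^*-\varepsilon_0$ we have $u(R-z)\ge u_0$, so $P_{xx}=u'R_x^2+uR_{xx}-C''<0$. For such $z$, the function $P(\cdot,z,y)$ has a unique maximizer $S(z,y)$ on $[0,L]$, which is continuous in $(z,y)$. Define
\[
H(y,y')=S\bigl(Z(y'),y\bigr).
\]
This is the best output against $y$ of a firm whose declaration is still adapted to $y'$. The first order conditions give $H(y,y)=B(y)$.

\begin{lemma}\label{trap}
Assume \eqref{glob}. Let one firm, with any speeds, be driven by a measurable input $y(t)\in[0,Y]$ whose limit points as $t\to\infty$ lie in a compact interval $J\subset[0,Y]$. Then the distances from $z(t)$ to $Z(J)$ and from $x(t)$ to $H(J\times J)$ tend to zero.
\end{lemma}

\begin{proof}
By enlarging $J$ slightly and using the continuity of $Z$ and $H$, we may assume that $y(t)\in J=[y_-,y_+]$ for all $t$. While $z\le-e^*-\varepsilon_0$ we have $\dot z\ge l(1-\sigma-u(e^*+\varepsilon_0))>0$. So we may also assume that $z\ge-e^*-\varepsilon_0$, and thus $u(R-z)\ge u_0$.

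Put $m(x)=C'(x)/(1-\sigma)$, which is positive and nondecreasing. The proof rests on the identity
\begin{equation}\label{key}
P_z+\frac{P_x}{m(x)}=u(R-z)\Bigl(\frac{R_x(x,y)}{m(x)}-1\Bigr),
\end{equation}
whose sign does not depend on $z$ in this range.

For $\delta>0$ let $\hat x=\min\{B(y_-)+\delta,L\}$, and consider along the solution
\[
W=z-R(\hat x,y_-)+e^*+\frac lk\int_{\hat x}^{\max\{x,\hat x\}}\frac{ds}{m(s)} .
\]
When $x\le\hat x$ we have $R(x,y)-z\le e^*-W$. At almost every such time, therefore,
\[
\dot W=\dot z\le l\bigl(1-\sigma-u(e^*-W)\bigr).
\]
If $x>\hat x$, then $\hat x>B(y_-)$, and the constraint can only decrease $\dot x$. At almost every such time, \eqref{key} gives
\[
\dot W\le lu_0\Bigl(\frac{R_x(\hat x,y_-)}{m(\hat x)}-1\Bigr)<0 .
\]
Thus, for each $\varepsilon>0$, $\dot W$ is bounded above by a negative constant while $W\ge\varepsilon$. Hence $\limsup W\le0$. The integral in $W$ is nonnegative, so letting $\delta\to0$ gives $\limsup z\le Z(y_-)$.

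For the lower bound let $\check x=\max\{B(y_+)-\delta,0\}$ and
\[
W=R(\check x,y_+)-e^*-z+\frac lk\int_{\min\{x,\check x\}}^{\check x}\frac{ds}{m(s)} .
\]
When $x\ge\check x$ we have $R(x,y)-z\ge e^*+W$, so $\dot W\le l(u(e^*+W)-1+\sigma)$ almost everywhere. When $x<\check x$, we have $\check x<B(y_+)$ and the constraint can only increase $\dot x$, so $\dot W\le-lu_0(R_x(\check x,y_+)/m(\check x)-1)<0$. As before, $\liminf z\ge Z(y_+)$. This proves the assertion on $z$.

Finally, let $\mathcal Z\subset[-e^*-\varepsilon_0,\infty)$ be a compact interval which is a neighbourhood of $Z(J)$. Eventually $z(t)\in\mathcal Z$. By strict concavity and compactness, $P_x$ is then bounded above by a negative constant when $x\ge\max S(\mathcal Z\times J)+\varepsilon$, and below by a positive constant when $x\le\min S(\mathcal Z\times J)-\varepsilon$. So $x(t)$ approaches the interval $S(\mathcal Z\times J)$. Shrinking $\mathcal Z$ to $Z(J)$ completes the proof.
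\end{proof}

A \emph{box} is a family $I=(I_1,\dots,I_n)$ of nonempty compact intervals $I_i\subset[0,L_i]$. For a box put $J_i=\sum_{j\ne i}I_j$ and $\mathcal H_i(I)=H_i(J_i\times J_i)$. Put also
\[
\bar\alpha_i=\max_{\Omega_i}\frac{(1-\sigma)|R_{xy}|}{C_i''-(1-\sigma)R_{xx}},\qquad \bar\rho_i=\max_{\Omega_i}\frac{|R_y|}{R_x}.
\]

\begin{theorem}\label{global}
Consider the model with capacities, and assume \eqref{glob}.
\begin{enumerate}
\item[(a)] Suppose that the only box with $I_i\subset\mathcal H_i(I)$ for all $i$ is given by $I_i=\{x_i^*\}$. Then every solution converges to $(x^*,z^*)$, for all speeds and all admissible delays.
\item[(b)] Suppose that some box has $I_i$ contained in the interior of $\mathcal H_i(I)$ in $\mathbb R$ for all $i$. Then, for some speeds and admissible delays, there is a solution which does not converge.
\item[(c)] If $\Phi(\bar\alpha+2\bar\rho)<1$, then the hypothesis of (a) holds, and the equilibrium is also exponentially stable for all speeds and bounded measurable delays.
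\end{enumerate}
\end{theorem}

\begin{proof}
(a) Given a solution, let $I_i=[\liminf x_i,\limsup x_i]$. The limit points of $y_i$ lie in $J_i$, because the delays are admissible. By Lemma~\ref{trap}, $I_i\subset\mathcal H_i(I)$, so $x(t)\to x^*$. The same lemma with $J=\{y_i^*\}$ gives $z_i(t)\to Z_i(y_i^*)=z_i^*$.

(b) For a constant input, one firm obeys a locally Lipschitz planar system projected onto a strip, with bounded trajectories. Its solutions exist, are unique, and depend continuously on the initial point and on $l_i\ge0$; see \cite{DN}. Take $k_i=1$, and choose $y,y'\in J_i$ with $H_i(y,y')>\max I_i$. With $l_i=0$, input $y$ and initial point $(B_i(y'),Z_i(y'))$, the output converges to $H_i(y,y')$. It therefore exceeds $\max I_i$ at some finite time. The same happens for all small $l_i>0$ and all nearby initial points. By Lemma~\ref{trap}, such a point is reached from any state by holding the input at $y'$ long enough. The same argument applies below $\min I_i$.

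Fix such small $l_i>0$. From any state, a piecewise constant input in $J_i$ then makes $x_i$ take every value of $I_i$ in finite time. Prolong these inputs to a common duration, at least $1$, and call this a round. If each $x_j$ took every value of $I_j$ in the preceding round, the required inputs are produced by piecewise constant observation times $t-\tau_{ij}(t)$ lying in that round. Start from a history with this property and proceed by induction. The resulting delays are admissible, and each $x_i$ sweeps $I_i$ infinitely often. Not all the $I_i$ are points, since $\mathcal H_i(I)$ has nonempty interior. So the solution does not converge.

(c) Implicit differentiation where $0<B_i<L_i$ shows that $B_i$ is $\bar\alpha_i$-Lipschitz. Omit the index, let $y,y'\in J$, and put $x=H(y,y')$. Write $|J|$ for the length of $J$, and suppose that $x>\max B(J)+\bar\rho|J|$. Along the segment from $(B(y'),y')$ to $(x,y)$, the derivative of $R$ is at least $R_x\cdot(x-B(y')-\bar\rho|J|)>0$. Hence $R(x,y)-Z(y')>e^*$, and
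\[
P_x\bigl(x,Z(y'),y\bigr)<(1-\sigma)R_x(x,y)-C'(x)<0,
\]
because $x>B(y)$. This is impossible at a positive maximizer. In the same way, $x\ge\min B(J)-\bar\rho|J|$. Therefore
\[
|\mathcal H_i(I)|\le(\bar\alpha_i+2\bar\rho_i)\sum_{j\ne i}|I_j| .
\]
By Lemma~\ref{phi}(a), a box with $I_i\subset\mathcal H_i(I)$ for all $i$ is a single point $x$. Then $x_i=B_i(\sum_{j\ne i}x_j)$, so $|x_i-x_i^*|\le\bar\alpha_i\sum_{j\ne i}|x_j-x_j^*|$, and the same lemma gives $x=x^*$.

Finally, $\alpha_i\le0$ and \eqref{beta} give $\Gamma_i=|\alpha_i|+2\max\{\beta_i,0\}\le\bar\alpha_i+2\bar\rho_i$. Thus $\Phi(|\alpha|)\le\Phi(\Gamma)<1$, and Theorem~\ref{variable} applies.
\end{proof}

\begin{remark}\rm
At the equilibrium the partial derivatives of $H_i$ are $\beta_i$ and $\alpha_i-\beta_i$. So (a) is the nonlinear counterpart of the condition on $\Gamma$ in Theorem~\ref{variable}. Parts (a) and (b) do not decide the case in which some box other than the equilibrium satisfies the inclusions, but none satisfies them strictly.
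\end{remark}

\section{Examples}

In this section we apply the results to the two inverse demand functions considered in \cite{VAI}. In both cases $n=2$.

\subsection{Hyperbolic demand}
Let $p(X)=1/X$ and $C_i(x)=c_ix$. Number the firms so that $\mu=c_2/c_1\ge1$, and put $\hat h_i=h_i/(1-\sigma)$. Then $X^*=(1-\sigma)/(c_1+c_2)$, $x_1^*/x_2^*=\mu$, and
\[
\alpha_1=\frac{\mu-1}2,\quad \alpha_2=-\frac{\mu-1}{2\mu},\quad \rho_1=\mu,\quad \rho_2=\frac1\mu,\quad
\beta_1=\frac{\mu^2-1+\hat h_1\mu}{2(\mu+1)+\hat h_1}.
\]
The equilibrium is nondegenerate. By \eqref{beta}, $\gamma_1=\beta_1$, $\gamma_2=\max\{|\alpha_2|,\beta_2\}$ and $\beta_1\beta_2<1$. By Theorem~\ref{main}, exponential stability for all speeds and constant delays is thus equivalent to $\beta_1|\alpha_2|\le1$, that is, to
\[
(\mu+1)(\mu^2-6\mu+1)+\hat h_1\,\mu(\mu-3)\le0 .
\]
This holds for every $\hat h_1>0$ exactly when $\mu\le3$. Hence the cost ratios which are safe for all fines and speeds form the interval $[1/3,3]$. The bound $3+2\sqrt2$ is reached only in the limit $\hat h_1\to0$.

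The delay-independence assertion of \cite[Theorem~3.4]{IVA} (we refer to the arXiv version) assumes stability at $\tau=0$. It fails even with that assumption. Take
\[
\sigma=q_1=q_2=\tfrac12,\quad F_i(e)=6e^2,\quad (c_1,c_2)=\bigl(\tfrac12,\tfrac52\bigr),\quad (k_1,k_2,l_1,l_2)=\bigl(\tfrac56,\tfrac13,\tfrac16,10\bigr).
\]
Then $\mu=5<3+2\sqrt2$, $x^*=(5/36,1/36)$ and $z^*=(19/24,1/8)$. Also $h_i=6$, $(m_1,m_2)=(1,5)$ and $(a_1,a_2)=(6,30)$, so \eqref{G} gives
\[
G_1(\lambda)=\frac{35\lambda+10}{\lambda^2+11\lambda+5},\qquad G_2(\lambda)=\frac{6\lambda-240}{\lambda^2+120\lambda+600}.
\]
Without delay, $Q(\lambda)=\lambda^4+131\lambda^3+1715\lambda^2+15540\lambda+5400$. This is stable by the Routh--Hurwitz test, since $131\cdot1715\cdot15540>15540^2+131^2\cdot5400$. However,
\[
|G_1(2\ii)G_2(2\ii)|^2=\frac{5000}{485}\cdot\frac{57744}{412816}>1 .
\]
By Proposition~\ref{fixed}, the equilibrium is unstable for $\tau_{12}=0$ and some constant $\tau_{21}>0$.

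Constant and variable delays have different thresholds even for identical firms. If $\mu=1$ and $\hat h_1=\hat h_2=\hat h$, then $\alpha_i=0$, $\gamma_i=\hat h/(4+\hat h)$ and $\Gamma_i=2\gamma_i$. No constant delay is harmful, in agreement with \cite{VAI}. By Theorem~\ref{variable}, periodic delays destabilize the equilibrium for suitable speeds exactly when $\hat h>4$.

\subsection{Linear demand}
The numerical example of \cite{VAI} has $p(X)=80-bX$, $C_i(x)=4x$, $\sigma=0.1$, $q_i=0.5$ and $F_i(e)=2e^2$. Here $h=2$, $m=40/9$, $r=680/27$, $a=1.8b$, and
\[
\alpha=-\frac12,\qquad \beta=\frac{54400/243-0.9b}{3200/81+1.8b}>-\frac12 .
\]
The equilibrium is exponentially stable for all speeds and constant delays if and only if $\beta\le1$, that is, $b\ge448000/6561\approx68.28$. For all speeds and bounded variable delays the condition is $\beta\le1/4$, that is, $b\ge1040000/6561\approx158.51$.

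For given speeds common to both firms, put $E=(1-w)AD$. Condition \eqref{sweep} becomes
\[
\omega^4+\bigl((A+D)^2-2E-\beta^2A^2\bigr)\omega^2+\tfrac34E^2>0\qquad\text{for all }\omega>0,
\]
which is equivalent to $\beta^2A^2<(A+D)^2-(2-\sqrt3)E$. For unit speeds this gives $b>b_0$ with $b_0\approx67.62$, slightly below the range $68<b_0<69$ estimated by simulation in \cite{VAI}.

Finally, let $p(X)=p_0-bX$, with convex costs and a common capacity $L$ such that $7bL<p_0$. Then $R_x\ge p_0-3bL>0$, $\bar\alpha_i\le1/2$ and $\bar\rho_i=bL/(p_0-3bL)<1/4$. By Theorem~\ref{global}, an interior equilibrium attracts every solution, for all fines satisfying \eqref{glob}, all speeds and all admissible delays. An instance is $p(X)=8-X$, $L=1$, $C_1(x)=6(1-\sigma)x$ and $C_2(x)=6.5(1-\sigma)x$, for which $x^*=(5/6,1/3)$.

\section{Conclusions}

At an interior equilibrium satisfying the strict second order conditions, two slopes per firm decide whether local exponential stability holds for all speeds and delays. Symmetry between the firms is not needed. Constant delays can exploit the larger of the two slopes. Variable delays can also exploit the swing from one to the other, so periodic reporting may destabilize a market which no constant delay can destabilize. Our global result needs capacities and the additional hypotheses \eqref{glob}, and we have not obtained a sharp global condition for constant delays alone.

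The fines do not affect the equilibrium outputs, but they do affect stability. A firm facing a sharply convex fine tries to keep its revenue in line with its declaration, and so it expands in the short run when its rivals expand. The sum of the Lerner indices is the reciprocal of the elasticity of demand. Hence, by the proof of Corollary~\ref{fines}, if demand is inelastic at the equilibrium, then sufficiently steep quadratic fines make it unstable for some speeds and delays, even though they reduce the amount evaded.

\end{document}
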